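\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{\textbf{Replica symmetry breaking and the optimal regularity of the Hamilton-Jacobi flow in mean field Ising spin glasses}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mechanical analogy of Barra, Di Biasio and Guerra, the free energy of a mean field spin glass is an action, the overlaps are momenta, and each step of replica symmetry breaking adds one dimension to the space. These authors inverted the flow locally at the first step, and left open the passage to the Hilbert space of infinitely many steps.

We determine how much regularity survives this passage, for Ising spins with any finite mixture of $p$-spin interactions, at positive temperature and in any uniform field. In the metric of the mass matrix, the momentum is always H\"older continuous with exponent $1/3$, uniformly in the number of steps. Our main result is a construction showing that no larger exponent holds near any point where the potential of the Hamilton-Jacobi equation is different from zero. The optimal exponent is therefore exactly $1/3$ in every phase with broken replica symmetry, whatever the pattern of the breaking.

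For the Sherrington-Kirkpatrick model the construction can be carried out on free trajectories that give the exact free energy. In zero field its optimal exponent is $1$ above the critical temperature, $1/2$ at it, and $1/3$ below it.
\end{abstract}

\section{Introduction}

The Parisi solution \cite{parisi} of the Sherrington-Kirkpatrick (SK) model became a theorem through the work of Guerra \cite{g3} and Talagrand \cite{tala}; see \cite{pbook} for general mixtures. Alongside the proof, a mechanical reading of the solution was developed. Guerra \cite{sum} obtained the replica symmetric formula from a free motion on a half line, and showed that its trajectories do not cross. Barra, Di Biasio and Guerra \cite{bdg} extended this picture to any finite number of steps of replica symmetry breaking (RSB), by introducing a mass matrix and a potential made of overlap fluctuations. At the first step they used the implicit function theorem to recover, near the origin, the velocity of a trajectory from its end point. They also observed that the complete theory would require a Hilbert space.

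That theory now exists. Mourrat \cite{mourrat} and Mourrat and Panchenko \cite{mp} expressed the limiting action by a Hopf-Lax formula on a cone of increasing paths, and Chen and Xia \cite{cx} studied the equation in the viscosity sense. Chen and Mourrat \cite{cm} proved Gateaux differentiability at bounded, uniformly increasing paths. Chen and Issa \cite{ci} improved this to Fr\'echet differentiability. For scalar spins they also deduced, from the strict convexity of Auffinger and Chen \cite{ac2}, that the optimizer is unique at every path. At short times the solution can be built directly by characteristics \cite{ci2}.

At low temperature these results give no modulus of continuity for the momentum. Some loss of smoothness is to be expected: a weak field produces a singularity of order $|h|^{10/3}$ (see \cite{pei}), and the de Almeida-Thouless instability appears as a negative second variation along Wasserstein geodesics \cite{agliari}. On the other hand, on an open set of finite dimension every $C^1$ solution of the free Hamilton-Jacobi equation with quadratic kinetic energy has a locally Lipschitz gradient \cite{fathi}. To our knowledge, the regularity on the cone has not been determined.

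In this paper we show that, when replica symmetry is broken, the action is of class $C^{1,1/3}$ and no better. Near a point where the potential takes the value $V>0$, we construct pairs of positions with
$$
\|\mbox{difference of the momenta}\|^3\ \geq\ c\,V\,\|\mbox{difference of the positions}\| ,
$$
and we prove that the opposite inequality holds everywhere, with a constant in place of $cV$. This is the limit of any extension of the inversion of \cite{bdg} that is uniform in the steps. The construction needs no information on the shape of the Parisi measure. In particular it does not use Lopatto's theorem on full RSB in the SK model \cite{lop}, and it applies equally to one-step phases.

The paper is organized in the following way. Section 2 recalls the model and its mechanical analogy, and Section 3 passes to the Hilbert space and states the results. Section 4 describes the optimal trajectories. Sections 5 and 6 contain the H\"older bound and the construction that saturates it. Section 7 deals with the SK model, and Section 8 with outlooks. Two estimates on the initial datum are proved in the Appendix.

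\section{The mean field spin glass and its mechanical analogy}

Let $\xi(q)=\sum_{k\geq2}c_kq^k$ be a nonzero polynomial with $c_k\geq0$. Let $H_N$ be the centered Gaussian field on $\{-1,1\}^N$ with
$$
\E H_N(\sigma^1)H_N(\sigma^2)=N\xi(q_{12}),\qquad q_{12}=\frac1N\sum_i\sigma_i^1\sigma_i^2 .
$$
The SK model corresponds to $\xi(q)=q^2/2$. We fix $h\in\mathbb R$ and parameters $0=m_1<\dots<m_K=1$, and we write $w_a=m_{a+1}-m_a$. For $t>0$ and $x_a\geq0$ we set
$$
Z_K=\sum_\sigma\exp\Big(\sqrt t\,H_N(\sigma)+\sum_{a=1}^K\sqrt{x_a}\sum_iJ_i^a\sigma_i+h\sum_i\sigma_i\Big),
\qquad Z_{a-1}^{m_a}=\E_aZ_a^{m_a}.
$$
Here the $J_i^a$ are independent standard Gaussians, $\E_a$ averages over $J^a$, and the last step reads $\log Z_0=\E_1\log Z_1$. The action of \cite{bdg} is
$$
S_N(t,x)=\frac2N\,\E\log Z_0-\sum_ax_a-t\,\xi(1).
$$
It does not depend on $x_K$, so from now on the indices run from $1$ to $K-1$. The physical system is found at $t=\beta^2$, $x=0$.

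In terms of the averages $\langle\cdot\rangle_a$ of \cite{g3,bdg}, Gaussian integration by parts gives
$$
\partial_tS_N=-\sum_aw_a\langle\xi(q_{12})\rangle_a,\qquad
\partial_aS_N=-\sum_{b\geq a}w_b\langle q_{12}\rangle_b .
$$
Hence $S_N$ obeys a Hamilton-Jacobi equation with a potential:
$$
\partial_tS_N+\sum_aw_a\,\xi(\langle q_{12}\rangle_a)+V_N=0,\qquad
V_N=\sum_aw_a\big[\langle\xi(q_{12})\rangle_a-\xi(\langle q_{12}\rangle_a)\big].
$$

We identify the point $x$ with the path $r(u)=x_1+\dots+x_a$, $u\in[m_a,m_{a+1})$. Then
$$
\|r\|^2:=\int_0^1r(u)^2du=\sum_{a,b}M_{ab}\,x_ax_b,\qquad M_{ab}=1-m_{\max(a,b)},
$$
and $M$ is the mass matrix of \cite{bdg}. Thus all the finite dimensional spaces, with their mass metrics, embed isometrically in the cone $\Q\subset L^2[0,1)$ of bounded, nonnegative, nondecreasing paths. We take the paths to be right continuous.

\section{The flow in the Hilbert space}

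For $s\in\Q$ let $m(y)=|\{u:s(u)\leq y\}|$, and let $f(y,z)$ solve the Parisi equation
$$
f_y+\tfrac12\big(f_{zz}+m(y)f_z^2\big)=0,\qquad
f(y,z)=\log2\cosh z-\tfrac y2\quad\mbox{for }y\geq\sup s .
$$
The initial datum of the flow is $\psi(s)=2f(0,h)$. With a Brownian motion $W$ we define
$$
dX_y=m(y)f_z(y,X_y)\,dy+dW_y,\quad X_0=h,\qquad
B_y=f_z(y,X_y),\qquad \Gamma_s(y)=\E B_y^2 .
$$

We use the standard theory of this equation \cite{ac1,ac2,jt1}. The function $f$ is smooth and even in $z$, with $f_{zz}>0$. It\^o's formula applies to it and to its $z$-derivatives, and all of them converge uniformly when $s$ is approximated by step paths. For a step path, the cascade representation \cite[Chapter 2]{pbook} writes $f(y,z)$ as an average of functions $\log(a_+e^z+a_-e^{-z})$, which are translates of $\log\cosh$ up to constants. So every $z$-derivative of $f$ is bounded by an absolute constant, and
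$$
|f_z|\leq1,\qquad f_{zz}\leq1-f_z^2,\qquad|f_{zzz}|\leq1 .
$$
Along $X$ we have $dB=f_{zz}\,dW$ and $df_{zz}=-mf_{zz}^2\,dy+f_{zzz}\,dW$. Therefore
\begin{equation}\label{gamma}
0\leq\Gamma_s\leq1,\qquad
0<\Gamma_s'=\E f_{zz}^2\leq1-\Gamma_s,\qquad
\Gamma_s''=\E\big(f_{zzz}^2-2mf_{zz}^3\big)\in[-2,2].
\end{equation}

We rely on two further results. Put $\xi^*(v)=\sup_{q\geq0}(qv-\xi(q))$. Theorem 1.1 of \cite{mp}, with single spin measure proportional to $e^{h\sigma}$, states that $S_N(t,x)\to S(t,r)$, where
\begin{equation}\label{HL}
S(t,r)=\inf_{s\in\Q}J_{t,r}(s),\qquad
J_{t,r}(s)=\psi(s)+t\int_0^1\xi^*\Big(\frac{s-r}t\Big)du .
\end{equation}
This formula defines $S$ on all of $\Q$. By \cite[Section 5]{cm}, the $L^2$ gradient of $\psi$ is Lipschitz with an absolute constant $C_0$:
\begin{equation}\label{lip}
\|\nabla\psi(s)-\nabla\psi(\tilde s)\|\leq C_0\|s-\tilde s\|,\qquad s,\tilde s\in\Q .
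\end{equation}

The minimizer $s$ in (\ref{HL}) is unique, as is known \cite{ci} and as Lemma \ref{growth} will show again. We call
$$
p(t,r)=\Gamma_s\circ s
$$
the \emph{momentum}. At $r=0$, (\ref{HL}) is the Parisi formula and $p(t,0)$ is the quantile function of the Parisi measure \cite{mourrat}. Throughout the paper
$$
\Lambda=\max\big(1,\,t\,\xi''(1)\big),\qquad\mbox{so that }\ t\,\xi'(1)\leq\Lambda .
$$

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for all $\xi$, $h$, $t>0$ and $r,\tilde r\in\Q$,
\begin{equation}\label{holder}
\|p(t,r)-p(t,\tilde r)\|\leq C\Lambda^4\,\|r-\tilde r\|^{1/3}.
\end{equation}
Moreover, with $p=p(t,r)$ and $\varepsilon=|\tilde t-t|+\|\tilde r-r\|\leq1$,
\begin{equation}\label{taylor}
S(\tilde t,\tilde r)=S(t,r)-\int_0^1p\,(\tilde r-r)\,du-(\tilde t-t)\int_0^1\xi(p)\,du+O(\varepsilon^{4/3}),
\end{equation}
uniformly in $r$ and for times in a bounded range.
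\end{theorem}

Both estimates extend by continuity to the closure of $\Q$ in $L^2$. So $S$ is a classical solution of $\partial_tS+\int\xi(-\nabla S)=0$ on the whole closed cone.

Theorem \ref{upper} also identifies the limit of the potential. By H\"older's inequality, $\E\log Z_0$ is convex in $\sqrt t$ and in each $\sqrt{x_a}$. The limit is differentiable, so the derivatives converge wherever all $x_a>0$. There $V_N$ tends to
\begin{equation}\label{V}
V(t,x)=\sum_a\int_{m_a}^{m_{a+1}}\big[\xi(p)-\xi(\bar p_a)\big]du,\qquad
\bar p_a=\frac1{w_a}\int_{m_a}^{m_{a+1}}p\,du .
\end{equation}
This expression is continuous in $x$, and we use it as the definition of $V$ on the boundary as well. It vanishes exactly when $p$ is constant on each step. If $D$ is the largest oscillation of $p$ on a step, then $V\leq\xi''(1)D^2/8$.

We can now state the main result.

\begin{theorem}\label{lower}
Let $t>0$. Suppose that $r\in\Q$ is constant on an open interval on which $p(t,r)$ has oscillation $D>0$. Then there are paths $r_n\neq\tilde r_n$ in $\Q$, both converging uniformly to $r$, such that
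\begin{equation}\label{main}
\|p(t,r_n)-p(t,\tilde r_n)\|^3\ \geq\ c\,D^2\,\|r_n-\tilde r_n\| .
\end{equation}
The constant $c>0$ depends only on upper bounds for $\Lambda$ and $\sup r$.
\end{theorem}

The hypothesis holds at every point with $V(t,x)>0$, with $D^2\geq8V/\xi''(1)$. It holds at the physical point $r=0$ whenever the Parisi measure is not a point mass, and then $D$ is the diameter of its support.

For the SK model we can express this in terms of the free motion of \cite{bdg}. Let $x^0$ be an initial point with path $s$, and put $\bar q_a=\Gamma_s(x_1^0+\dots+x_a^0)$, $\bar q_0=0$. The free trajectory issued from $x^0$ is
$$
x_a=x_a^0-t\,(\bar q_a-\bar q_{a-1}),\qquad\mbox{that is}\qquad r=s-t\,\Gamma_s\circ s .
$$
We call it \emph{exact} at time $t$ if all $x_a>0$ and $s$ minimizes $J_{t,r}$. In that case $V(t,x)=0$, the free solution equals the true action, and $p(t,r)$ takes the values $\bar q_a$.

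\begin{theorem}\label{SK}
Let $\xi(q)=q^2/2$.

(a) In Theorem \ref{lower}, $r_n$ and $\tilde r_n$ can be chosen as the end points of two free trajectories that are exact at time $t$ and have the same parameters $K,m_1,\dots,m_K$. These parameters depend on $n$.

(b) If $h=0$, the largest H\"older exponent of $p(t,\cdot)$, on $\Q$ and on every neighborhood of $r=0$ in $\Q$, is $1$ for $t<1$, $1/2$ for $t=1$, and $1/3$ for $t>1$.
\end{theorem}

\section{The optimal trajectories}

Let $s,\tilde s\in\Q$ have distribution functions $m,\tilde m$. The remainder of $\psi$ after its linearization in $m$ is
\begin{align*}
\B(\tilde s,s)&=\psi(\tilde s)-\psi(s)-\int_0^\infty\Gamma_s\,(\tilde m-m)\,dy\\
&=\psi(\tilde s)-\psi(s)+\int_0^1du\int_{s(u)}^{\tilde s(u)}\Gamma_s(y)\,dy .
\end{align*}
We also need a distance that is insensitive to fast oscillations:
$$
d(s,\tilde s)=\sup_{0\leq v\leq1}\Big|\int_0^v(\tilde s-s)\,du\Big| .
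$$
The next lemma is proved in the Appendix.

\begin{lemma}\label{datum}
Let $s,\tilde s\in\Q$ be bounded by $T$.

(i) If $k$ is Lipschitz on $[0,T]$, with $|k'|\leq1/2$ and $k(0)=k(T)=0$, then
$$
\B(\tilde s,s)\geq\int_0^T\Gamma_s'\,k\,(m-\tilde m)\,dy-\int_0^T(k')^2dy-2\|k\|_\infty^2 .
$$
In particular $\B\geq0$.

(ii) With a constant $C_T$ depending only on $T$,
$$
\|\Gamma_{\tilde s}-\Gamma_s\|_{C^1[0,T]}\leq C_T\,d(s,\tilde s),\qquad
\B(\tilde s,s)\leq C_T\,d(s,\tilde s)^2 .
$$
\end{lemma}

Since $d(s,\tilde s)\leq\|s-\tilde s\|$, it follows that $\nabla\psi(s)=-\Gamma_s\circ s$.

For given $t$ and $s$, and for $\rho,y\geq0$, we put
$$
g_\rho(y)=t\,\xi^*\Big(\frac{y-\rho}t\Big)-\int_0^y\Gamma_s .
$$
The definitions give the identity
\begin{equation}\label{split}
J_{t,r}(\tilde s)-J_{t,r}(s)=\B(\tilde s,s)+\int_0^1\big[g_{r(u)}(\tilde s(u))-g_{r(u)}(s(u))\big]du .
\end{equation}
The derivative of $\xi^*$ is zero on the negative axis, and is the inverse function of $\xi'$ on the positive axis. On $[0,\xi'(1)]$ it increases at rate at least $1/\xi''(1)$. Finally, let
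$$
\A(t,r)=\{s\in\Q:\ r\leq s\leq r+t\,\xi'(1)\}.
$$
The following criterion adapts to $r\neq0$ the characterization of Parisi measures in \cite{jt2}.

\begin{lemma}\label{opt}
The infimum in (\ref{HL}) is attained. A path $s\in\Q$ is a minimizer if and only if, for almost every $u$, the value $s(u)$ minimizes $g_{r(u)}$ on $[0,\infty)$. In that case $s\in\A(t,r)$ and $g_{r(u)}'(s(u))=0$, so that
$$
s=r+t\,\xi'(\Gamma_s\circ s).
$$
\end{lemma}

\begin{proof}
Given $s$, let $\bar s=\min(\max(s,r),\,r+t\xi'(1))$. From $\B(s,\bar s)\geq0$ and (\ref{gamma}) we get $\psi(s)\geq\psi(\bar s)-\int(s-\bar s)_+$. The second term of $J_{t,r}$ is larger at $s$ than at $\bar s$ by at least $\int(s-\bar s)_+$. So we may minimize over $\A(t,r)$. This set is compact in $L^2$ by Helly's theorem, and $J_{t,r}$ is continuous on it. Hence a minimizer exists.

The criterion is sufficient by (\ref{split}) and $\B\geq0$. Note that $g_\rho'<0$ on $(0,\rho)$, that $g_\rho'(\rho)\leq0$, and that $g_\rho'>0$ beyond $\rho+t\xi'(1)$. Thus the minimizers of $g_\rho$ lie in $[\rho,\rho+t\xi'(1)]$ and are zeros of $g_\rho'$.

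It remains to prove necessity. Let $s$ be a minimizer, and let $y(u)$ be the largest minimizer of $g_{r(u)}$. Draw $u$ uniformly, and take the value $y(u)$ with probability $\varepsilon$ and $s(u)$ otherwise. Let $s_\varepsilon$ be the quantile function of the result. Then $d(s_\varepsilon,s)\leq\|s_\varepsilon-s\|_{L^1}=O(\varepsilon)$. The monotone coupling minimizes every convex cost of the difference, so
$$
0\leq J_{t,r}(s_\varepsilon)-J_{t,r}(s)\leq\B(s_\varepsilon,s)+\varepsilon\int_0^1\big[g_{r(u)}(y(u))-g_{r(u)}(s(u))\big]du .
$$
The first term on the right is $O(\varepsilon^2)$ and the integrand is nonpositive. Hence the integrand vanishes almost everywhere.
\end{proof}

It is classical that a minimizing trajectory is the only minimizer for each of its intermediate points \cite{cs}. We need a version for almost minimizing trajectories.

\begin{lemma}\label{line}
Let $\tau>0$, $\theta=\tau/(t+\tau)$ and $\tilde s\in\A(t+\tau,r)$. Put $\tilde r=(1-\theta)r+\theta\tilde s\in\Q$. Then every minimizer $\hat s$ of $J_{t,\tilde r}$ satisfies
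$$
\|\hat s-\tilde s\|^2\leq\frac{2\Lambda}\theta\,\big[J_{t+\tau,r}(\tilde s)-S(t+\tau,r)\big].
$$
\end{lemma}

\begin{proof}
The functions $a=(\hat s-\tilde r)/t$ and $b=(\tilde s-\tilde r)/t=(\tilde s-r)/(t+\tau)$ take values in $[0,\xi'(1)]$, and $ta+\tau b=\hat s-r$. The strong convexity of $\xi^*$ on this interval gives
$$
t\,\xi^*(a)+\tau\,\xi^*(b)\geq(t+\tau)\,\xi^*\Big(\frac{\hat s-r}{t+\tau}\Big)+\frac{\theta}{2\Lambda}(\hat s-\tilde s)^2 .
$$
Therefore
\begin{align*}
J_{t+\tau,r}(\tilde s)&=J_{t,\tilde r}(\tilde s)+\tau\!\int\xi^*(b)
\ \geq\ J_{t,\tilde r}(\hat s)+\tau\!\int\xi^*(b)\\
&\geq J_{t+\tau,r}(\hat s)+\frac\theta{2\Lambda}\|\hat s-\tilde s\|^2 .\qedhere
\end{align*}
\end{proof}

\section{The exponent $1/3$ always holds}

We first need a quantitative form of the strict convexity of \cite{ac2}, with constants uniform in $r$ and $h$. The idea of testing against a signed distance function is the one behind the comparison of Wasserstein and Zolotarev distances \cite{rio}.

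\begin{lemma}\label{growth}
There is an absolute constant $c_0>0$ such that, for every minimizer $s$ of $J_{t,r}$ and every $\tilde s\in\A(t,r)$,
$$
J_{t,r}(\tilde s)-J_{t,r}(s)\geq c_0\Lambda^{-12}\|\tilde s-s\|^4 .
$$
\end{lemma}

\begin{proof}
Let $T=\sup r+\Lambda$ and $\gamma=1/(4\Lambda)$. Let $I_u$ be the open interval with end points $s(u)$ and $\tilde s(u)$, and let $\ell(u)\leq\Lambda$ be its length. Let $E$ be the set of those $u$ for which $\Gamma_s'>2\gamma$ somewhere in $I_u$.

If $u\notin E$, then $g_{r(u)}'$ vanishes at $s(u)$ and increases on $I_u$ at rate at least $1/\Lambda-2\gamma=2\gamma$. So the integrand in (\ref{split}) is at least $\gamma\ell^2$ outside $E$. On $E$ it is nonnegative.

To treat $E$ we use the term $\B$. The open set $U=\{y\in(0,T):\Gamma_s'(y)>\gamma\}$ has length at most $4\Lambda$, because $\int\Gamma_s'\leq1$. Let $O_+$ be the union of the $I_u$ with $s(u)<\tilde s(u)$, and $O_-$ the union of those with $s(u)>\tilde s(u)$. These open sets are disjoint, since both paths are nondecreasing. Define
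$$
\varphi(y)=\mathrm{dist}\big(y,(O_+\cap U)^c\big)-\mathrm{dist}\big(y,(O_-\cap U)^c\big).
$$
This function is $1$-Lipschitz and vanishes outside $U$. Hence $\int(\varphi')^2+2\|\varphi\|_\infty^2\leq4\Lambda+8\Lambda^2\leq12\Lambda^2$.

If $u\in E$, the bound $|\Gamma_s''|\leq2$ shows that $I_u\cap U$ contains an interval of length $L=\min(\ell,\gamma/2)\geq\ell/(8\Lambda^2)$. The integral of $|\varphi|$ over this interval is at least $L^2/4$. Consequently
$$
\int_0^T\Gamma_s'\,\varphi\,(m-\tilde m)\,dy=\int_0^1du\int_{I_u}\Gamma_s'\,|\varphi|\,dy\ \geq\ 2^{-10}\Lambda^{-5}\int_E\ell^2du=:A .
$$
We apply Lemma \ref{datum}(i) to $k=\lambda\varphi$ with $\lambda=A/(24\Lambda^2)\leq1/2$, and obtain $\B\geq A^2/(48\Lambda^2)$. Altogether,
$$
J_{t,r}(\tilde s)-J_{t,r}(s)\geq\frac1{4\Lambda}\int_{E^c}\ell^2+\frac{2^{-20}}{48\,\Lambda^{12}}\Big(\int_E\ell^2\Big)^2 .
$$
The lemma follows because $\int_{E^c}\ell^2\leq\Lambda^2$.
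\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For later use we work with a general growth exponent. Suppose that, at a given time, there are $b>0$ and $j\geq2$ with
\begin{equation}\label{gr}
J_{t,r}(\tilde s)-J_{t,r}(s)\geq b\,\|\tilde s-s\|^j
\end{equation}
for all $r$, the corresponding minimizer $s$, and all $\tilde s\in\A(t,r)$.

Write the minimizers at $r$ and $\tilde r$ as $r+v$ and $\tilde r+\tilde v$. By Lemma \ref{opt}, $v$ and $\tilde v$ are nondecreasing with values in $[0,t\xi'(1)]$. So $r+\tilde v\in\A(t,r)$ and $\tilde r+v\in\A(t,\tilde r)$. We add the two corresponding inequalities (\ref{gr}). The terms containing $\xi^*$ cancel, and (\ref{lip}) gives
\begin{align*}
2b\,\|v-\tilde v\|^j&\leq\big[\psi(r+\tilde v)-\psi(r+v)\big]-\big[\psi(\tilde r+\tilde v)-\psi(\tilde r+v)\big]\\
&\leq C_0\|v-\tilde v\|\,\|r-\tilde r\| .
\end{align*}
Since $p(t,r)=-\nabla\psi(r+v)$, a second use of (\ref{lip}) yields
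\begin{equation}\label{general}
\|p(t,r)-p(t,\tilde r)\|\leq C_0\|r-\tilde r\|+C_0\Big(\frac{C_0}{2b}\|r-\tilde r\|\Big)^{1/(j-1)} .
\end{equation}
The left side never exceeds $1$. So Lemma \ref{growth}, which gives $j=4$, implies (\ref{holder}).

Next we apply Lemma \ref{line} to the minimizer at $(t+\tau,r)$. It shows that $p(t+\tau,r)=p(t,\tilde r)$ for a path with $\|\tilde r-r\|\leq\tau\xi'(1)$. Hence $p$ is also H\"older continuous in time, with exponent $1/3$.

Finally, use $\tilde r+\tilde t\,\xi'(p)$, with $p=p(t,r)$, as a trial path at $(\tilde t,\tilde r)$. By (\ref{lip}) and the identity $\xi^*(\xi'(p))=p\,\xi'(p)-\xi(p)$, we get the inequality $\leq$ in (\ref{taylor}), with error $O(\varepsilon^2)$. Exchanging the two points and using the H\"older continuity of $p$ gives the opposite inequality, with error $O(\varepsilon^{4/3})$.
\end{proof}

\section{Broken replica symmetry forces the exponent $1/3$}

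On an interval where $r$ is constant, all the values of the minimizer $s$ minimize the same function $g_\rho$. Redistributing these values leaves the integral in (\ref{split}) equal to zero, and only $\B$ has to be paid. Now $\B$ is controlled by the weak distance $d$. We therefore look for a redistribution of size $\eta$ in $d$ and of size $\sqrt\eta$ in $L^2$. The next lemma provides one for any monotone function, with jumps and singular parts allowed.

\begin{lemma}\label{osc}
Let $s\in\Q$, and let $I=(u_-,u_+)\subset(0,1)$. Suppose that $s(u_+-\delta)-s(u_-+\delta)\geq D_0>0$ for some $0<\delta<|I|/2$. For every $0<\eta\leq\delta^2D_0/12$ there is $\tilde s\in\Q$, equal to $s$ outside $I$ and with values on $I$ in the closure of $s(I)$, such that
$$
d(s,\tilde s)\leq12\,\eta,\qquad\|\tilde s-s\|^2\geq\eta D_0/24 .
$$
\end{lemma}

\begin{proof}
\emph{Cells of equal area.} Complete the graph of $s$ over $I$ to a continuous curve, by adding vertical segments at the jumps and an upward vertical half line at $u_+$. Start from $(u_0,y_0)=(u_-,s(u_-))$. As long as $u_{j-1}<u_+$, follow the curve up to a point $(u_j,y_j)$ with
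$$
a_jb_j=\eta,\qquad a_j=u_j-u_{j-1},\quad b_j=y_j-y_{j-1}.
$$
Since $a_j+b_j\geq2\sqrt\eta$, we reach $u_n=u_+$ after finitely many steps. On $(u_{j-1},u_j)$ we have $y_{j-1}\leq s\leq y_j$.

\emph{Good cells.} Call $j$ good if $1<j<n$ and $b_{j-1},b_{j+1}\leq4b_j$. We claim that
\begin{equation}\label{good}
\sum_{j\ \mathrm{good}}b_j\geq D_0/2 .
\end{equation}
Starting from any index, move repeatedly to a neighbor whose height is more than four times larger, and stop at a good index, at $1$, or at $n$. Such a walk never reverses its direction. The indices whose walk stops at a given good $i$ thus have total height at most $(1+2\sum_{l\geq1}4^{-l})\,b_i=\frac53b_i$.

Call $j$ inner if $[u_{j-1},u_j]$ meets $[u_-+\delta,u_+-\delta]$. The inner cells have total height at least $D_0$. Suppose that the walk from an inner $j$ stops at $1$ or $n$. The widths decrease by a factor of at least four at each move, so $\frac43a_j\geq\delta$. Then $b_j=\eta/a_j\leq2\eta a_j/\delta^2$, and these cells have total height at most $2\eta/\delta^2\leq D_0/6$. Hence $\frac53\sum_{\rm good}b_j\geq\frac56D_0$, which is (\ref{good}).

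We keep only the good indices in one residue class modulo $3$, chosen so that their total height is at least $D_0/6$. The corresponding intervals $(u_{j-2},u_{j+1})$ are disjoint.

\emph{Two moves for each cell.} For a retained $j$ we have $a_{j\pm1}\geq a_j/4$. The upward move replaces $s$ on $[u_{j-1}-a_j/4,\,u_j)$ by its right limit at $u_j$. The downward move replaces $s$ on $[u_{j-1},\,u_j+a_j/4)$ by its left limit at $u_{j-1}$. Either move acts inside $[u_{j-2},u_{j+1})$, preserves monotonicity, and changes $s$ by a function of constant sign.

The change is at least $b_j$ in modulus on an interval of length $a_j/4$. It is at most $b_{j-1}+b_j+b_{j+1}\leq9b_j$ in modulus, and is supported in an interval of length $5a_j/4$. So its integral is at most $12\eta$ in modulus, while the integral of its square is at least $\eta b_j/4$.

We go through the retained cells from left to right. We move upward if the integral of the changes made so far is nonpositive, and downward otherwise. The running integral then stays in $[-12\eta,12\eta]$, and the squared norm of the total change is at least $\eta D_0/24$.
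\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $r=\rho$ on $I=(u_-,u_+)$, and let $s$ be the minimizer at $(t,r)$. Since $p=\Gamma_s\circ s$ and $\Gamma_s'\leq1$, the oscillation of $s$ on $I$ is at least $D$. Choose $\delta$ so that $u_-+\delta$ and $u_+-\delta$ are continuity points of $s$, and $s(u_+-\delta)-s(u_-+\delta)>D/2$.

For $0<\tau\leq t/3$ let $s_\tau$ be the minimizer at $(t+\tau,r)$, and put $\theta=\tau/(t+\tau)\leq1/4$. All the paths below are bounded by $T=\sup r+2\Lambda$. By the continuity of $p$ in time, $s_\tau\to s$ in $L^2$ as $\tau\to0$. By monotonicity the convergence also holds at the continuity points of $s$.

For small $\tau$ we can therefore apply Lemma \ref{osc} to $s_\tau$, with $D_0=D/2$ and
$$
\eta=c_1\theta D,\qquad c_1=(192\cdot288\,\Lambda C_T)^{-1}.
$$
We get a path $\tilde s_\tau\in\A(t+\tau,r)$ with
$$
\Delta^2:=\|\tilde s_\tau-s_\tau\|^2\geq\eta D/48 .
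$$
Consider the function $g_\rho$ built from $t+\tau$ and $s_\tau$. Its minimizers form a closed set, which by Lemma \ref{opt} and right continuity contains $s_\tau(I)$. It thus contains the values of $\tilde s_\tau$ on $I$. The integral in (\ref{split}) vanishes, and Lemma \ref{datum}(ii) gives
\begin{equation}\label{flat}
J_{t+\tau,r}(\tilde s_\tau)-S(t+\tau,r)=\B(\tilde s_\tau,s_\tau)\leq144\,C_T\,\eta^2 .
\end{equation}

We now stop at time $t$ the two straight lines that lead from $s_\tau$ and $\tilde s_\tau$ to $(t+\tau,r)$. Their positions are
$$
r_\tau=(1-\theta)r+\theta s_\tau,\qquad\tilde r_\tau=(1-\theta)r+\theta\tilde s_\tau,\qquad\|r_\tau-\tilde r_\tau\|=\theta\Delta .
$$
Both tend uniformly to $r$. By Lemma \ref{line}, the minimizer at $(t,r_\tau)$ is $s_\tau$. By the same lemma and (\ref{flat}), the minimizer $\hat s$ at $(t,\tilde r_\tau)$ satisfies
$$
\|\hat s-\tilde s_\tau\|^2\leq288\,\Lambda C_T\,\eta^2/\theta=\eta D/192\leq\Delta^2/4 .
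$$
Hence $\|\hat s-s_\tau\|\geq\Delta/2$. On the other hand, by Lemma \ref{opt},
$$
\hat s-s_\tau=\tilde r_\tau-r_\tau+t\,\xi'(p(t,\tilde r_\tau))-t\,\xi'(p(t,r_\tau)).
$$
It follows that $\Lambda\|p(t,\tilde r_\tau)-p(t,r_\tau)\|\geq\Delta/2-\theta\Delta\geq\Delta/4$. We conclude that
$$
\frac{\|p(t,\tilde r_\tau)-p(t,r_\tau)\|^3}{\|\tilde r_\tau-r_\tau\|}\ \geq\ \frac{\Delta^2}{64\,\Lambda^3\theta}\ \geq\ \frac{c_1D^2}{48\cdot64\,\Lambda^3}.
$$
Any sequence $\tau_n\to0$ gives (\ref{main}).
\end{proof}

\section{Properties of the Sherrington-Kirkpatrick flow}

In this section $\xi(q)=q^2/2$, so that $\xi^*(v)=v_+^2/2$.

\begin{proof}[Proof of Theorem \ref{SK}(a)]
We show that any two paths of $\Q$ can be approximated uniformly by end points of exact free trajectories with common parameters. As $p(t,\cdot)$ is continuous, this proves the statement, with $c/2$ in place of $c$.

Fix $r\in\Q$ and a small $\tau>0$. Let $s_\tau$ be the minimizer at $(t+\tau,r)$, and put $T=\sup r+2t+1$. Then
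$$
r_\tau:=s_\tau-t\,\Gamma_{s_\tau}\circ s_\tau=(1-\theta)r+\theta s_\tau
$$
is within $\tau$ of $r$ uniformly. For any $s$ and any $y_0,y\in[0,T]$ define
$$
R_s(y_0,y)=2\int_0^1(1-\lambda)\,\Gamma_s'\big(y_0+\lambda(y-y_0)\big)\,d\lambda .
$$
Lemma \ref{opt}, Taylor's formula and the inequality $v_+^2\leq v^2$ give
$$
R_{s_\tau}(s_\tau(u),y)\leq\frac1{t+\tau}\qquad\mbox{for all }u,y .
$$
Let $\tilde s\in\Q$ be a strictly positive step path, uniformly close to $s_\tau$. By Lemma \ref{datum}(ii) and $|\Gamma''|\leq2$, if it is close enough then
\begin{equation}\label{strict}
R_{\tilde s}(\tilde s(u),y)<1/t\qquad\mbox{for all }u,y .
\end{equation}
Moreover $\tilde r=\tilde s-t\,\Gamma_{\tilde s}\circ\tilde s$ is uniformly close to $r_\tau$.

If $y_0<y_1$ are two values of $\tilde s$, the mean of $\Gamma_{\tilde s}'$ over $[y_0,y_1]$ equals $\frac12[R_{\tilde s}(y_0,y_1)+R_{\tilde s}(y_1,y_0)]<1/t$. So $\tilde r$ jumps upward exactly where $\tilde s$ does.

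We check that $\tilde r(0)>0$ when $\tilde s$ is close enough. If $s_\tau(0)>0$, this follows from $r_\tau(0)\geq\theta s_\tau(0)$. If $s_\tau(0)=0$, Lemma \ref{opt} gives $\Gamma_{s_\tau}(0)=0$. This forces $h=0$, because $f$ is even and strictly convex in $z$. Then $\Gamma_{\tilde s}(0)=0$ as well. Also $\Gamma_{s_\tau}'(0)\leq1/(t+\tau)$, so $t\,\Gamma_{\tilde s}'<1$ on $[0,\tilde s(0)]$, and again $\tilde r(0)>0$.

Thus $\tilde r\in\Q$. Put $y_0=\tilde s(u)$, and build $g$ from $t$ and $\tilde s$. For $y\in[\tilde r(u),\tilde r(u)+t]$, which is where the minimizers of $g_{\tilde r(u)}$ lie, (\ref{strict}) gives
$$
g_{\tilde r(u)}(y)-g_{\tilde r(u)}(y_0)=\tfrac12(y-y_0)^2\big[1/t-R_{\tilde s}(y_0,y)\big]\geq0 .
$$
By Lemma \ref{opt}, $\tilde s$ minimizes $J_{t,\tilde r}$.

Finally, two bounded monotone paths can be approximated uniformly by positive step paths on a common partition, with a strictly positive jump at every point of the partition. The resulting trajectories are exact and share their parameters.
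\end{proof}

\begin{proof}[Proof of Theorem \ref{SK}(b)]
On $[\rho,\rho+t]$ we have $g_\rho''=1/t-\Gamma_s'$.

\emph{The case $t<1$.} Here $g_\rho''\geq1/t-1>0$. By (\ref{split}), (\ref{gr}) holds with $j=2$, and (\ref{general}) shows that $p$ is Lipschitz. Moreover $p(t,0)=0$, while $p(t,r)>0$ for constant $r>0$. A map that is not constant on a convex set has no H\"older exponent larger than $1$.

\emph{The case $t=1$.} We first note that
$$
1-\Gamma_s'(y)\geq\min(y,1)/32 .
$$
This is clear if $\Gamma_s'(y)\leq1/2$. Otherwise $\Gamma_s'\geq1/4$ within distance $1/8$ of $y$, and (\ref{gamma}) gives $1-\Gamma_s'(y)\geq\Gamma_s(y)\geq\frac14\min(y,\frac18)$.

Let $\ell=|\tilde s(u)-s(u)|\leq1$. The point $s(u)+\lambda(\tilde s(u)-s(u))$ is at least $\ell\min(\lambda,1-\lambda)$. By Taylor's formula the integrand in (\ref{split}) is therefore at least a constant times $\ell^3$. By Jensen's inequality (\ref{gr}) holds with $j=3$, and (\ref{general}) gives the exponent $1/2$.

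To see that it is optimal, take a constant path $r=x$. Since $g_x$ is strictly convex on $[x,x+1]$, the momentum is a constant $q$. With a standard Gaussian $Z$,
$$
q=\E\tanh^2\big(\sqrt{x+q}\,Z\big)\geq(x+q)-2(x+q)^2 ,
$$
where we used $\tanh^2z\geq z^2-\frac23z^4$. Hence $q\geq\sqrt{x/2}-x$, while $q=0$ at $x=0$.

\emph{The case $t>1$.} By Theorems \ref{upper} and \ref{lower}, it is enough to know that $p(t,0)$ is not constant. This is well known \cite{toninelli}, and it also follows from Lemma \ref{opt}. Suppose that the minimizer is a constant $s=t\,\Gamma_s(s)$. If $s=0$, then $\Gamma_s'(0)=1>1/t$. If $s>0$, then $m=0$ on $[0,s)$, so by (\ref{gamma}) $\Gamma_s'$ is strictly increasing there. Its mean over $[0,s]$ is $1/t$, so again $\Gamma_s'(s)>1/t$. In both cases $g_0'(s)=0$ and $g_0''(s)<0$, contrary to Lemma \ref{opt}.
\end{proof}

\section{Outlooks and conclusions}

The inversion of the flow studied in \cite{bdg} extends, along the optimal trajectories, to all times and to any number of steps, with a uniform modulus of exponent $1/3$. Wherever the potential does not vanish, this exponent cannot be raised. For the SK model this is the case at the physical point throughout the region beyond the de Almeida-Thouless line, where replica symmetry is broken \cite{toninelli}.

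The potential thus acquires a meaning in the Hilbert space, although it no longer appears in the equation. It is a lower bound, up to a constant, for the cube of the local H\"older seminorm of the momentum.

The lower bound concerns pairs of nearby points, and the parameters $m_a$ vary along the sequence. We have not determined the best exponent for one fixed choice of these parameters. Nor do our results concern free trajectories that fail to be exact. It would be interesting to know whether the exponent $1/3$ persists for vector spins, where the convexity used here is not available in the same form.

\section*{Appendix: Two estimates on the initial datum}

We prove Lemma \ref{datum}. A tilde marks the objects built from $\tilde s$, and we write $\Gamma=\Gamma_s$.

\medskip\noindent\emph{Proof of (i).}
We start from the control representation of \cite{ac2}, in the martingale form of \cite{uninv}. Let $\hat W$ be a Brownian motion and $\alpha$ a martingale in the same filtration, with $|\alpha|\leq1$. Put $Y_y=h+\int_0^y\tilde m\alpha+\hat W_y$. The drift of $\tilde f(y,Y_y)$ is $\tilde m(\alpha\tilde f_z-\frac12\tilde f_z^2)\leq\frac12\tilde m\alpha^2$. Also $\log2\cosh Y_T\geq\alpha_TY_T+\Sigma(\alpha_T)$, where $\Sigma(a)=\inf_z(\log2\cosh z-az)$. Since $\E\,\alpha_T\alpha_y=\E\,\alpha_y^2$, we obtain
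\begin{equation}\label{mart}
\psi(\tilde s)\geq2\,\E\big[\alpha_T(h+\hat W_T)+\Sigma(\alpha_T)\big]+\int_0^T\tilde m(y)\,\E\,\alpha_y^2\,dy-T .
\end{equation}
There is equality when $\tilde s=s$, $\alpha=B$ and $\hat W=W$.

We now change time. The map $\kappa(y)=y+k(y)$ is an increasing bijection of $[0,T]$. We take
$$
\alpha_y=B_{\kappa^{-1}(y)},\qquad\hat W_y=\int_0^{\kappa^{-1}(y)}\sqrt{\kappa'}\,dW .
$$
In the time-changed filtration these are a martingale and a Brownian motion, and $\alpha_T=B_T$. Let $\chi(y)=\E f_{zz}(y,X_y)\in[0,1]$. Then $\E\,B_T\hat W_T=\int_0^T\sqrt{\kappa'}\,\chi$. Subtracting the equality case from (\ref{mart}) gives
\begin{equation}\label{two}
\B(\tilde s,s)\geq2\int_0^T\big(\sqrt{1+k'}-1\big)\chi\,dy+\int_0^T\tilde m\,\big(\Gamma\circ\kappa^{-1}-\Gamma\big)\,dy .
\end{equation}

For the first term we use $2(\sqrt{1+a}-1)\geq a-a^2$ and $\chi'=-m\Gamma'$. After an integration by parts, it is at least $\int k\,m\,\Gamma'-\int(k')^2$.

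By Fubini's theorem, the second term equals $-\int_0^T\Gamma'(y)\int_y^{y+k(y)}\tilde m(z)\,dz\,dy$. With $\varepsilon=\|k\|_\infty$, monotonicity gives
$$
\int_y^{y+k(y)}\tilde m(z)\,dz\leq k(y)\,\tilde m(y)+\varepsilon\,\big[\tilde m(y+\varepsilon)-\tilde m(y-\varepsilon)\big].
$$
The bracket has integral $2\varepsilon$ over $\mathbb R$, and $0\leq\Gamma'\leq1$. So the second term is at least $-\int k\,\tilde m\,\Gamma'-2\varepsilon^2$. Inserting both bounds in (\ref{two}) proves (i).

\medskip\noindent\emph{Proof of (ii).}
Write $d=d(s,\tilde s)$. All the implied constants below depend only on $T$. Put $\nu(y)=\int_y^T(\tilde m-m)$. We have
$$
\int_0^ym=\int_0^1(y-s(u))_+\,du=\max_{0\leq v\leq1}\Big(yv-\int_0^vs\Big),
$$
and the same for $\tilde s$. Hence $|\nu|\leq2d$.

We first compare the two solutions of the Parisi equation. Let
$$
b=\tfrac12\tilde m\,(f_z+\tilde f_z),\qquad L=\partial_y+\tfrac12\partial_z^2+b\,\partial_z,\qquad e=\tilde f-f-\tfrac12\nu f_z^2 .
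$$
Subtracting the equations gives $L(\tilde f-f)=\frac12\nu'f_z^2$. Therefore
$$
Le=-\tfrac12\nu\,\big[f_{zz}^2+2(b-mf_z)f_zf_{zz}\big],\qquad e(T,\cdot)=0 .
$$
The bracket, the drift $b$, and their $z$-derivatives are bounded. Differentiating once and then twice in $z$, and applying the Feynman-Kac formula, we get $|e_z|+|e_{zz}|=O(d)$. It follows that
\begin{equation}\label{close}
|\tilde f_z-f_z|+|\tilde f_{zz}-f_{zz}|=O(d).
\end{equation}

Next we compare the two diffusions. Fix $y_1\leq T$, and let $F$ be $f_z(y_1,\cdot)^2$ or $f_{zz}(y_1,\cdot)^2$. Let $w$ solve
$$
w_y+\tfrac12w_{zz}+mf_zw_z=0,\qquad w(y_1,\cdot)=F .
$$
By the same differentiation argument, its first three $z$-derivatives are bounded. It\^o's formula along $\tilde X$, together with (\ref{close}), gives
\begin{align*}
\E F(\tilde X_{y_1})-\E F(X_{y_1})&=\int_0^{y_1}\E\big[(\tilde m\tilde f_z-mf_z)\,w_z\big](y,\tilde X_y)\,dy\\
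&=O(d)-\int_0^{y_1}\nu'(y)\,\omega(y)\,dy ,
\end{align*}
where $\omega(y)=\E\,(f_zw_z)(y,\tilde X_y)$. By It\^o's formula again, $\omega$ is bounded and Lipschitz. An integration by parts shows that the last integral is $O(d)$.

Combining this with (\ref{close}), we find that $\Gamma_{\tilde s}-\Gamma_s$ and $\Gamma_{\tilde s}'-\Gamma_s'$ are $O(d)$ on $[0,T]$. Finally, since $\B(s,\tilde s)\geq0$,
\begin{align*}
\B(\tilde s,s)&\leq\B(\tilde s,s)+\B(s,\tilde s)=\int_0^T(\Gamma_{\tilde s}-\Gamma_s)(\tilde m-m)\,dy\\
&=\nu(0)\,(\Gamma_{\tilde s}-\Gamma_s)(0)+\int_0^T\nu\,(\Gamma_{\tilde s}'-\Gamma_s')\,dy=O(d^2).
\end{align*}
This completes the proof.

\end{document}
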